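# MERGING OF OPINIONS UNDER LINEAR QUESTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Lehrer showed that weak merging in every information sequence implies merging. We ask when adaptively chosen yes-or-no linear inequalities about a real-valued process suffice for this conclusion. Inequalities in two coordinates suffice if both measures have positive log-concave finite-dimensional densities. For an arbitrary true signal and a Gaussian believed signal, each observed in standard Gaussian white noise, they suffice for all truths exactly when the believed signal covariance has finite operator norm \(s\). In this model, with finitely many observations and \(s\ge 2\), a fixed total variation distance forces a forecast error of order \((\log s)^{-1/2}\). This order is sharp, and does not depend on the number of observations.

## 1. Introduction and Conventions

An agent who holds a belief \(\nu\) about a process governed by \(\mu\) eventually forecasts the whole future correctly, provided that \(\mu\ll\nu\). This is the merging theorem of Blackwell and Dubins (1962). Kalai and Lehrer (1994) proved its converse and introduced weak merging, which asks for correct forecasts only a bounded number of periods ahead. Weak merging can hold for singular measures, but it depends on how information arrives. By their Theorem 3, weak merging in every information sequence is the same as merging.

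The proof of that theorem accelerates an information sequence until one period carries an enormous number of observations. We ask how far the theorem can be improved by keeping the information simple. In each period the agent will learn only whether one linear inequality holds, as he does when he watches someone with linear preferences choose between two alternatives.

An illustration shows why such questions may be enough. Let \(n\) independent centered normal variables have variance \(1+n^{-1/4}\), while the agent believes that the variance is 1. For large \(n\) he is almost right about every linear statistic. Questions of the form "is \(a\omega_i+b\omega_j\ge0\)?" reveal the direction of the vector \(\omega\), and he forecasts their answers without error. Once the direction is known accurately, a question about one coordinate becomes a question about the length of \(\omega\). About that he is almost completely wrong.

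Section 2 shows that the illustration is typical. For the pairs of measures described there, a failure of absolute continuity leads to forecast errors approaching 1, although each question involves at most two coordinates. These pairs include log-concave measures with positive densities. They also include a strongly log-concave belief together with any process observed in Gaussian white noise. Questions about one coordinate are not enough. The questions depend on the two measures, and we give no bound on their number.

Section 3 finds the exact limit of this improvement when the believed signal is Gaussian. If its covariance is unbounded on \(\ell^2\), we construct a singular truth, containing the same noise, for which weak merging holds under all linear questions. Section 4 gives matching quantitative bounds for finitely many observations.

Later work on merging has mostly kept the information sequence fixed. Lehrer and Smorodinsky (1996) and Ryabko and Hutter (2007) weakened absolute continuity, and Noguchi (2015) characterized the learnable sets of measures. Kabanov, Liptser and Shiryaev (1977) characterized absolute continuity by square summability of one-step Hellinger distances; see Huttegger, Walsh and Zaffora Blando (2025) for a recent use. Our criterion assumes no rate. For Gaussian fields observed exactly, Kirchner and Bolin (2022) showed that asymptotically correct linear prediction needs less than equivalence of the measures. Yes-or-no questions thus turn out to be the more demanding test.

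Our two main tools are borrowed. Lemma 1 adapts the bisection argument of Lovász and Simonovits (1993), which goes back to Payne and Weinberger (1960) and Gromov and Milman (1987). The example uses Riesz products, with which Beurling and Ahlfors (1956) made singular measures that give nearly equal mass to adjacent intervals of equal length. Carleson (1967) and Kahane (1969) obtained asymptotic versions, and Kovalev, Maldonado and Wu (2007) used Riesz products with varying directions in \(\mathbb R^n\). These examples are finite-dimensional, so Gaussian noise destroys their singularity. Ours has to survive it.

From now on \(\Omega=\mathbb R^{\mathbb N}\), with its Borel \(\sigma\)-field. We assume that the first \(n\) coordinates have positive continuous densities \(p_n\) under \(\mu\) and \(q_n\) under \(\nu\), for every \(n\). A *cell* is a finite intersection of open or closed half-spaces, each involving finitely many coordinates. The two measures have the same null cells. For a non-null cell \(K\) we write \(\mu_K=\mu(\cdot|K)\). We put \(\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|\), and call \(1-\|\mu-\nu\|\) the *overlap*. It equals the integral of the smaller of the two densities.

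An *information sequence* is a refining sequence \((\mathcal P_t)\) of finite partitions that generates the Borel sets. The element of \(\mathcal P_t\) containing \(\omega\) is \(P_t(\omega)\). We say that \(\nu\) *weakly merges* to \(\mu\) in this sequence if, for every \(j\),
\[
\max_{A\in\sigma(\mathcal P_{t+j})}\big|\mu(A|P_t(\omega))-\nu(A|P_t(\omega))\big|\to0\qquad\mu\text{-a.s.}
\]
It *merges* if the convergence is uniform over all events \(A\). We use the following known facts.

**(F1)** Merging is equivalent to \(\mu\ll\nu\) (Blackwell and Dubins, 1962; Kalai and Lehrer, 1994).

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F3)** If a probability density on \(\mathbb R^n\) is a log-concave function times \(e^{-|x|^2/2M}\), then \(\operatorname{Var}\langle u,x\rangle\le M|u|^2\) for all \(u\) (Brascamp and Lieb, 1976).

## 2. Kalai and Lehrer Sharpened

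We first describe the information sequences and the measures to be considered.

**Definition 1:** A *linear question* asks whether \(\omega\) lies in a half-space \(H=\{\sum_i a_i\omega_i\ge c\}\), where the sum is finite. It is *pairwise* if at most two coefficients are nonzero. Its *error* at a non-null cell \(K\) is \(|\mu_K(H)-\nu_K(H)|\).

An information sequence is *linear* (*pairwise*) if \(\mathcal P_0=\{\Omega\}\) and each element of \(\mathcal P_t\) is divided in \(\mathcal P_{t+1}\) by at most one linear (pairwise) question. The question may depend on the element. Its error at \(P_t(\omega)\) is denoted by \(e_t(\omega)\), which is 0 if nothing is asked. A finite tree of questions starting from a cell is a *questionnaire*.

Weak merging clearly requires \(e_t\to0\) \(\mu\)-a.s.

**Definition 2:** The measure \(\mu\) is *noisy* if it is the law of \(X+Z\), where \(X\) is any process and \(Z\) is an independent sequence of i.i.d. standard normal variables. For \(M\ge1\), the measure \(\nu\) is *\(M\)-concave* if \(\log q_n(x)+|x|^2/2M\) is concave for every \(n\).

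Noise of any positive variance is covered by a change of units. A Gaussian belief is \(M\)-concave when the eigenvalues of all its covariance matrices are at most \(M\). If \(\mu\) is noisy then, with \(X^n=(X_1,\dots,X_n)\), the function
\[
\log p_n(x)+|x|^2/2=\text{const}+\log E\exp\big(\langle x,X^n\rangle-|X^n|^2/2\big)\tag{1}
\]
is convex, by Hölder's inequality.

**Theorem 1:** Assume one of the following.

(A) All the densities \(p_n\) and \(q_n\) are log-concave.

(B) \(\mu\) is noisy and \(\nu\) is \(M\)-concave for some \(M\).

Then for every event \(S\) with \(\nu(S)=0\) there is a pairwise information sequence in which \(\limsup_t e_t=1\) \(\mu\)-a.s. on \(S\). In particular, weak merging in every pairwise information sequence implies merging.

We need two lemmas. The first reduces the disagreement to one dimension, using only questions on which the measures agree exactly.

**Lemma 1:** Consider the first \(n\) coordinates only. Let \(K\) be a bounded non-null cell, let \(R=d\mu_K/d\nu_K\), and let \(\eta>0\). There is a pairwise questionnaire at \(K\), with all errors zero, each of whose non-null final cells \(L\) has these properties.

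(a) \(\mu_K(L)=\nu_K(L)\), so that \(R=d\mu_L/d\nu_L\) on \(L\).

(b) There are a nonconstant affine function \(Y\) of one coordinate and a continuous function \(h\) such that \(|\log R-h(Y)|\le\eta\) on \(L\).

(c) Under (B), the function \(h(t)+t^2/2\) is convex and \(\operatorname{Var}_{\nu_L}Y\le4M\).

**Proof:** Write \(R=cp_n/q_n\), and use this formula to extend \(R\) to \(\mathbb R^n\). Choose \(0<\delta\le1\) so that \(|\log R(z)-\log R(z')|\le\eta\) whenever \(z\in K\) and \(|z-z'|\le\delta\). Put \(\rho=\delta/(3\sqrt n)\).

Only finitely many flats \(\{x_i=a,\ x_j=b\}\), with \(i<j\) and \(a,b\in\rho\mathbb Z\), meet \(K\). Treat them one at a time. Suppose that a current cell \(L\) satisfies \(\mu_K(L)=\nu_K(L)\), and set
\[
H_\alpha=\{(x_i-a)\cos\alpha+(x_j-b)\sin\alpha\ge0\}.
\]
The function \(\alpha\mapsto(\mu_K-\nu_K)(L\cap H_\alpha)\) is continuous, and its values at \(0\) and \(\pi\) sum to zero. It therefore vanishes at some \(\alpha\). Ask about this \(H_\alpha\). The two measures agree on both parts of \(L\), so the error is zero. When all the flats have been treated, (a) holds, and no flat meets the interior of a final cell.

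Fix a non-null final cell \(L\). Choose \(x,y\) in its closure at maximal distance in the supremum norm, say \(D=|x_i-y_i|\). For \(z\in L\), maximality places \(z_i\) between \(x_i\) and \(y_i\). Let \(z'\) be the point of \([x,y]\) with \(z_i'=z_i\).

For \(j\ne i\), project onto the coordinates \(i,j\). The points \(x,y,z\) give a triangle of area \(D|z_j-z_j'|/2\) and perimeter at most \(3\sqrt2D\). Its inradius is thus at least \(|z_j-z_j'|/(3\sqrt2)\). By convexity, the interior of the triangle lies in the projection of the interior of \(L\), which misses \(\rho\mathbb Z^2\). So the inradius is at most \(\rho/\sqrt2\). It follows that \(|z_j-z_j'|\le3\rho\), and hence \(|z-z'|\le\delta\).

Let \(u\) be the unit vector from \(x\) towards \(y\). Define \(Y(z)\) by \(z'=x+Y(z)u\), and put \(h(t)=\log R(x+tu)\). Then \(Y\) is an affine function of \(z_i\), and (b) holds.

Under (B), the convexity in (c) follows from (1) and the convexity of \(-\log q_n\). Also, \(|Y(z)-\langle u,z-x\rangle|\le\delta\) on \(L\). By (F3) applied to \(\nu_L\), the standard deviation of \(Y\) is at most \(\sqrt M+\delta\le2\sqrt M\). //

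**Lemma 2:** Assume (A) or (B). For every \(\eta\in(0,1/4)\) there is \(\theta=\theta(\eta)>0\) with the following property. At every non-null cell \(K\) where \(\mu_K\) and \(\nu_K\) have overlap less than \(\theta\), some pairwise questionnaire produces an error of at least \(1-4\eta\) with \(\mu_K\)-probability at least \(1/8\).

**Proof:** Choose \(n\) so large that \(K\) involves only the first \(n\) coordinates, and the corresponding marginals of \(\mu_K\) and \(\nu_K\) have overlap less than \(\theta\). We work with these marginals. With \(2n\) questions, determine whether \(\omega\) lies in a cube \(U\). Take \(U\) so large that \(\mu_K(U)\ge1/2\) and the overlap conditional on \(K\cap U\) is still less than \(\theta\).

Apply Lemma 1 to \(K\cap U\), with accuracy 1 in (b). By (a), the overlap is the weighted average of the numbers \(\int\min(1,R)\,d\nu_L\). Thus cells of total conditional probability at least \(1/2\) satisfy
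\[
\int\min(1,R)\,d\nu_L<2\theta.\tag{2}
\]
Fix such a cell. We claim that, if \(\theta\) is small enough, there are \(a<b\) such that one of \(\mu_L,\nu_L\) gives probability \(\eta\) to each of the tails \(\{Y<a\}\) and \(\{Y>b\}\), while the other gives probability at most \(\eta\) to \(I=\{a\le Y\le b\}\).

The claim proves the lemma. Indeed, let \(J\) be the tail that is heavier under the second measure, and ask first about the opposite tail. The remaining cell \(L\cap(I\cup J)\) has probability at least \(1/2\) under both measures. At that cell ask about \(J\). The first measure gives it conditional probability at most \(2\eta\), and the second at least \(1-2\eta\). Altogether, such a question is reached with \(\mu_K\)-probability at least \(1/8\).

*The claim under (A).* Let \(f\) and \(g\) be the densities of \(Y\) under \(\mu_L\) and \(\nu_L\). They are log-concave by (F2). By (b), \((f/g)(Y)=E_{\nu_L}(R|Y)\le e^2R\). So (2) gives
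\[
\int\min(f,g)<2e^2\theta.\tag{3}
\]
By symmetry assume \(\sup f\ge\sup g\). Let \(F\) be the distribution function of \(f\), and let \(F(a)=\eta\) and \(F(b)=1-\eta\). Both \(F\) and \(1-F\) are log-concave by (F2). For \(t\in[a,b]\) and \(t'\ge t\), this gives
\[
f(t')\le f(t')/F(t')\le f(t)/F(t)\le f(t)/\eta.
\]
The same bound for \(t'\le t\) follows from \(1-F\). Hence \(\min(f,g)\ge\eta g\) on \([a,b]\). By (3), \(\int_a^bg\le2e^2\theta/\eta\), which is at most \(\eta\) when \(\theta\le\eta^2/(2e^2)\).

*The claim under (B).* Let \(a'<a<b<b'\) be the \(\nu_L\)-quantiles of \(Y\) at the levels \(\eta/2,\ \eta,\ 1-\eta,\ 1-\eta/2\). By (c) and Chebyshev's inequality, \((b'-a')^2\le32M/\eta\).

Suppose \(4\theta<\eta\). By (2), each of \(\{a'\le Y\le a\}\) and \(\{b\le Y\le b'\}\) contains a point of \(L\) with \(R\le4\theta/\eta\). Since \(h(t)+t^2/2\) is convex, \(h\) exceeds the larger of its endpoint values on an interval of length \(\ell\) by at most \(\ell^2/8\). Using (b) twice, we obtain
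\[
R\le(4\theta/\eta)\,e^{2+4M/\eta}\qquad\text{on }L\cap I.
\]
So \(\mu_L(I)\le\eta\) for a value of \(\theta\) that depends only on \(\eta\) and \(M\). //

**Proof of Theorem 1:** Let \((\eta_k)\) take each of the values \(1/5,1/6,\dots\) infinitely often. We build the sequence in stages.

Stage \(k\) begins by asking, in every cell, whether \(\omega_i\ge j2^{-k}\), for all \(i\le k\) and all integers \(|j|\le k2^k\). These questions ensure that the Borel sets are generated. Let \(K_k(\omega)\) be the resulting cell. If it is non-null and \(\mu(S|K_k)>1-\theta(\eta_k)\), then the overlap at \(K_k\) is less than \(\theta(\eta_k)\), and we run the questionnaire of Lemma 2. Idle periods make the stage end at the same date in all cells.

By the martingale convergence theorem, \(\mu(S|K_k)\to1\) \(\mu\)-a.s. on \(S\). Fix one of the values \(\eta\). Almost everywhere on \(S\), every sufficiently late stage with \(\eta_k=\eta\) produces an error of at least \(1-4\eta\) with conditional probability at least \(1/8\). By the conditional Borel–Cantelli lemma, such errors occur infinitely often. This proves the first assertion. The second follows from it and (F1). //

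Two coordinates cannot be replaced by one, even when (A) and (B) both hold.

**Example:** Let the coordinates be independent, with laws \(N(0,1)\) under \(\nu\) and \(N(i^{-1/2},1)\) under \(\mu\). The measures are singular by Kakutani (1948).

If each question involves one coordinate, then all cells are products of intervals. For \(N(m,1)\) conditioned on an interval, the derivative in \(m\) of the probability of an event is the covariance of its indicator with the coordinate. By (F3) this is at most \(1/2\) in absolute value.

Let \(\mu_k\) be obtained from \(\mu\) by setting the first \(k\) means to zero. Its \(j\)-step forecasts are therefore within \(j/(2\sqrt k)\) of those of \(\nu\). Since \(\mu\ll\mu_k\) for every \(k\), (F1) shows that \(\nu\) weakly merges to \(\mu\) in every such information sequence.

**Remark 1:** If the two-sided questions "is \(a\le\omega_i\le b\)?" are also allowed, Theorem 1 needs neither (A) nor (B). The derivation of (3) used no concavity. It yields a finite union of intervals \(E\) with
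\[
\mu_L(Y\notin E)+\nu_L(Y\in E)<2e^2\theta.
\]
Choose a half-line \(J\) with \(\mu_L(Y\in J)=1/2\) and \(\nu_L(Y\in J)\le1/2\). Ask about the components of \(J\setminus E\) and of \(E\setminus J\), one at a time. All the answers are negative with \(\mu_L\)-probability at least \(1/2-2e^2\theta\). A question about \(J\) then has error \(1-O(\theta)\). Finitely many threshold questions restore convex cells, and the stages proceed as before.

## 3. Weak Merging Without Merging

We now show that, for Gaussian beliefs, the bound in (B) is exactly what linear questions require. Let \(X\) be a Gaussian process, possibly degenerate, and let \(Z\) be independent noise as in Definition 2. Denote the law of \((X,Z)\) by \(P\), and the law of \(\omega=X+Z\) by \(\nu\). The *signal-to-noise ratio* is
\[
s=\sup\{\operatorname{Var}\langle u,X\rangle:\ u\text{ finitely supported},\ |u|=1\}.
\]

**Theorem 2:** For this belief \(\nu\), the following are equivalent.

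(i) \(s<\infty\).

(ii) For every noisy \(\mu\), weak merging in every pairwise information sequence implies merging.

(iii) For every noisy \(\mu\), weak merging in every linear information sequence implies merging.

If \(s=\infty\), then (iii) fails for a noisy \(\mu\) that is singular with respect to \(\nu\).

If \(s<\infty\), then \(\nu\) is \((1+s)\)-concave, and Theorem 1 gives (ii). Clearly (ii) implies (iii). The last assertion rests on two more lemmas.

For a probability \(Q\), and a positive function \(F\) bounded above and away from zero, let \(Q^F\) be the probability proportional to \(F\,dQ\). Cells in the space of \((X,Z)\) are defined as before. For \(Q\) equivalent to \(P\), put
\[
\Delta(Q)=\sup\{|Q(A|K)-P(A|K)|:\ A\subseteq K\text{ cells},\ P(K)>0\}.
\]
Given \(a>0\) and an integer \(N\ge1\), define
\[
f(t)=\prod_{j=1}^N(1+a\cos4^jt),\qquad T(t)=\frac1N\sum_{j=1}^N\cos4^jt.\tag{4}
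\]

**Lemma 3:** There are absolute constants \(a_0\in(0,1/4]\) and \(C_0\) such that, for all \(a\le a_0\), all \(N\), and every finite linear combination \(\xi=\langle u,X\rangle\) of variance 1:

(a) \(\Delta(P^{f(\xi)})\le C_0a\);

(b) \(E_PT(\xi)^2\le2/N\), and \(E_{P^{f(\xi)}}(T(\xi)-a/2)^2\le4/N\).

**Proof:** (a) Fix cells \(A\subseteq K\) with \(P(K)>0\). The coordinates involved are an affine image of a standard Gaussian vector. So by (F2) the measure \(P(A\cap\{\xi\in dt\}|K)\) has a log-concave density \(g_A\), and \(g_A\le g_K\).

Let \(g_K\) have maximum \(1/w\) at \(t_0\). If \(wg_K(t)=e^{-v}\), log-concavity gives
\[
1\ge\frac{|t-t_0|}{w}\int_0^1e^{-vy}\,dy\ge\frac{|t-t_0|}{w(1+v)}.
\]
Hence, for \(0<y<1\), the set \(J_y=\{wg_A>y\}\) is an interval lying within distance \(rw\) of \(t_0\), where \(r=1+\log(1/y)\).

Write \(f=f_-f_+\), where \(f_-\) contains the factors with \(4^jw\le1\). Summing a geometric series gives \(|(\log f_-)'|\le2a/w\).

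If \(f_+\) has any factors, let \(j_0\) be its first index, so that \(4^{-j_0}<w\). Expand \(f_+-1\) in cosines. The terms whose highest index is \(j\) have frequencies at least \(\frac23 4^j\), and nonnegative coefficients summing to \(a(1+a)^{j-j_0}\). Thus \(f_+-1\) has a primitive \(G\) with
\[
|G|\le\tfrac32a\sum_{j\ge j_0}(1+a)^{j-j_0}4^{-j}\le3aw.
\]
If \(f_+\) has no factors, take \(G=0\).

Put \(c=f_-(t_0)\). Within distance \(rw\) of \(t_0\) we have \(f_-\le ce^{2ar}\) and \(|f_-'|\le2ace^{2ar}/w\). Integrating the second term below by parts, we get
\[
\Big|\int_{J_y}(f-c)\Big|\le\int_{J_y}|f_--c|+\Big|\int_{J_y}f_-\,dG\Big|
\le acw\,e^{2ar}(4r^2+6+12ar)\le13\,acw\,r^2e^{r/2}.
\]
Now \(g_A=w^{-1}\int_0^11_{J_y}\,dy\), and \(r^2e^{r/2}\) is integrable in \(y\) over \((0,1)\). Therefore
\[
\Big|c^{-1}\int fg_A-P(A|K)\Big|\le C_1a
\]
for an absolute constant \(C_1\). This holds for \(A=K\) as well. Since \(P^{f(\xi)}(A|K)=\int fg_A\big/\int fg_K\), part (a) follows with \(C_0=4C_1\), once \(C_1a_0\le1/2\).

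(b) The sums \(\sum_j\epsilon_j4^j\) with \(\epsilon_j\in\{-1,0,1\}\) are distinct. Hence \(f\) has mean 1 under the uniform law on \([0,2\pi]\). For the same reason, the functions \(\cos4^jt\) are uncorrelated under both that law and its weighting by \(f\), with means \(0\) and \(a/2\) respectively. In both cases \(T\) has variance at most \(1/N\).

The functions \(f\) and \(T\) depend only on \(4t\) modulo \(2\pi\). The \(j\)th Fourier coefficient of the law of \(4\xi\) modulo \(2\pi\) has modulus \(e^{-8j^2}\). So its density with respect to the uniform law lies between \(1/2\) and \(2\), and (b) follows. //

The distinction in (b) survives the noise if \(|u|\le8^{-N}\). Indeed, \(T\) has Lipschitz constant at most \(4^N\), so \(T(\langle u,\omega\rangle)-T(\xi)\) has \(L^2\) norm at most \(4^N|u|\le N^{-1/2}\). For such \(u\), any number \(b\), and any \(Q\) under which \(Z\) is standard noise, Chebyshev's inequality gives
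\[
E_Q(T(\xi)-b)^2\le\frac9N\quad\Longrightarrow\quad
Q\Big(|T(\langle u,\omega\rangle)-b|\ge\frac a4\Big)\le\frac{256}{Na^2}.\tag{5}
\]

The next lemma allows us to multiply perturbations made in different, possibly correlated, directions.

**Lemma 4:** Fix \(a,N,\xi\) as in Lemma 3. There is \(\delta>0\) such that every \(Q\) equivalent to \(P\) with \(\Delta(Q)\le\delta\) satisfies
\[
\Delta(Q^{f(\xi)})\le2C_0a,\qquad E_{Q^{f(\xi)}}(T(\xi)-a/2)^2\le9/N.
\]

**Proof:** Let \(\phi\) be bounded, with a bounded continuous derivative, and fix cells \(A\subseteq K\) with \(P(K)>0\). By (F3), \(\operatorname{Var}_P(\xi|K)\le1\). So for each \(r>0\) there is an interval \(W=[b,b+2r]\) with \(P(\xi\notin W|K)\le r^{-2}\). Then also \(Q(\xi\notin W|K)\le r^{-2}+\delta\).

On \(\{\xi\in W\}\) we have \(\phi(\xi)=\phi(b)+\int_W\phi'(t)1_{\{\xi\ge t\}}\,dt\). Each set \(A\cap\{t\le\xi\le b+2r\}\) is a cell. Consequently
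\[
\big|E_Q(\phi(\xi)1_A|K)-E_P(\phi(\xi)1_A|K)\big|
\le2\|\phi\|_\infty(r^{-2}+\delta)+2r\delta\|\phi'\|_\infty.
\]
Choosing first \(r\) and then \(\delta\) makes this arbitrarily small, uniformly in \(A\) and \(K\). Apply it to \(\phi=f\) and to \(\phi=f\cdot(T-a/2)^2\). The conditional probabilities and the moment in question are ratios of such expectations, with denominators at least \(\inf f>0\). The result now follows from Lemma 3. //

**Proof of Theorem 2, completed:** Let \(s=\infty\), and put \(\delta_0=1/4\). For \(k=1,2,\dots\) make the following choices, in order.

1. Choose \(0<a_k\le a_0\) with \(2C_0a_k\le\min(\delta_{k-1},2^{-k})\).
2. Put \(B_k=\prod_{j<k}(\sup f_j/\inf f_j)\), and choose \(N_k\ge2^kB_k/a_k^2\). Define \(f_k\) and \(T_k\) by (4).
3. Choose \(\xi_k=\langle u_k,X\rangle\) of variance 1 with \(|u_k|\le8^{-N_k}\). This is possible because \(s=\infty\).
4. Take \(\delta_k\) from Lemma 4.

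For \(k\le m\), let \(Q_{k,m}\) be the probability proportional to \(\prod_{j=k}^mf_j(\xi_j)\,dP\), and let \(Q_{m+1,m}=P\). Backward induction on \(k\), using Lemma 4, gives
\[
\Delta(Q_{k,m})\le\min(\delta_{k-1},2^{-k}),\qquad
E_{Q_{k,m}}(T_k(\xi_k)-a_k/2)^2\le9/N_k.\tag{6}
\]

The measures \(Q_{1,m}\) are tight. To see this, take nested upper or lower tails of a nondegenerate coordinate, with \(P\)-probabilities \(2^{-j}\). Since \(\Delta(Q_{1,m})\le1/4\), their \(Q_{1,m}\)-probabilities are at most \((3/4)^j\). Degenerate coordinates remain constant.

Pass to a subsequence along which \(Q_{1,m}\) converges weakly to some \(Q_1\). The factors \(f_j(\xi_j)\) are continuous, bounded and bounded away from zero. So along the same subsequence each \(Q_{k,m}\) converges to a probability \(Q_k\), and \(Q_1\le B_kQ_k\). The factors depend only on \(X\). Hence \(Z\) is standard noise independent of \(X\) under all these measures.

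Let \(\mu_k\) be the law of \(X+Z\) under \(Q_k\), and set \(\mu=\mu_1\). Each \(\mu_k\) is noisy, so it gives probability zero to the boundary of any cell. By (6),
\[
|\mu_k(A|K)-\nu(A|K)|\le2^{-k}\tag{7}
\]
for all cells \(A\subseteq K\) of \(\Omega\) with \(K\) non-null.

Fix a linear information sequence. An event in \(\sigma(\mathcal P_{t+j})\) meets \(P_t(\omega)\) in a disjoint union of at most \(2^j\) cells. By (7), its conditional probabilities under \(\mu_k\) and \(\nu\) differ by at most \(2^{j-k}\). Also \(\mu\ll\mu_k\), so \(\mu_k\) merges to \(\mu\) by (F1). Letting \(t\to\infty\) and then \(k\to\infty\) shows that \(\nu\) weakly merges to \(\mu\).

Finally, let \(D_k=\{T_k(\langle u_k,\omega\rangle)>a_k/4\}\). The moment bound in (6) passes to \(Q_k\), since its integrand is bounded and continuous. By (5) and Lemma 3(b),
\[
\nu(D_k)\le256\cdot2^{-k},\qquad \mu(D_k^c)\le B_k\,\mu_k(D_k^c)\le256\cdot2^{-k}.
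\]
By the Borel–Cantelli lemma, \(\liminf_kD_k\) has probability 1 under \(\mu\) and 0 under \(\nu\). //

For a stationary signal, \(\operatorname{Var}\langle u,X\rangle\) is the integral of \(|\sum_ju_je^{ij\lambda}|^2\) against the spectral measure. This quadratic form is bounded on \(\ell^2\) exactly when that measure has a bounded density.

**Corollary 1:** If the believed signal is stationary and Gaussian, then (ii) and (iii) of Theorem 2 hold if and only if it has a bounded spectral density.

They hold, for instance, for stationary autoregressions. They fail for fractional Gaussian noise with long memory. They also fail for a constant signal of unknown, normally distributed level, which is the Gaussian counterpart of Kalai and Lehrer's coin of unknown bias.

## 4. The Size of Forecast Errors

The dichotomy of Theorem 2 has a sharp finite form. Here the measures are on \(\mathbb R^n\), and the earlier definitions are read with \(n\) coordinates. None of the constants depends on \(n\). The entropy estimate in the next proof is of a kind familiar from reputation theory; see Gossner (2011).

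**Proposition 1:** There is an absolute constant \(C\) with the following property. If \(\mu\) is noisy, \(\nu\) is \(M\)-concave and \(0<\varepsilon\le1/2\), then some pairwise questionnaire satisfies
\[
\mu(\text{an error larger than }\varepsilon\text{ occurs})\ \ge\ \|\mu-\nu\|-C\varepsilon\sqrt{\log(M/\varepsilon)}.
\]

**Proof:** First determine whether \(\omega\) lies in a cube \(U\) of probability at least \(1-\varepsilon\) under both measures. Conditioning on \(U\) changes their distance by at most \(2\varepsilon\), and any probability by at most \(\varepsilon\). So it suffices to prove the bound for \(\mu_U\) and \(\nu_U\).

Apply Lemma 1 to \(U\) with \(\eta=\varepsilon\). In each non-null final cell \(L\), ask
\[
m=\lceil\log_2(6\sqrt M/\varepsilon^2)\rceil
\]
times whether \(Y\) exceeds its current \(\nu\)-median. Call a resulting cell *short* if the range of \(Y\) on it has length at most \(\sqrt\varepsilon\), and *long* otherwise.

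By Lemma 1(c), some interval of length \(4\sqrt{M/\varepsilon}\) contains \(Y\) with \(\nu_L\)-probability at least \(1-\varepsilon\). At most two cells straddle its endpoints, and at most \(4\sqrt M/\varepsilon\) long cells lie within it. Each cell has \(\nu_L\)-probability \(2^{-m}\). Thus the long cells have total \(\nu_L\)-probability at most \(2\varepsilon\).

On a short cell, let \(t_0\) be the midpoint of the range of \(Y\). The function \(\phi(t)=h(t)+(t-t_0)^2/2\) is convex, and \(|\log R-\phi(Y)|\le2\varepsilon\) on the cell. Since \(\{\phi<0\}\) is an interval, two more questions decide whether \(\phi(Y)<0\). Let \(B\) be the union of these events over all short cells.

We have \(R\le e^{2\varepsilon}\) on \(B\), and \(R\ge e^{-2\varepsilon}\) on the rest of the short cells. Hence
\[
\nu_U(B)-\mu_U(B)\ge\int(1-R)^+d\nu_U-2\varepsilon-(e^{2\varepsilon}-1)
\ge\|\mu_U-\nu_U\|-6\varepsilon.\tag{8}
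\]

Let \(\beta\) be the \(\mu_U\)-probability of an error larger than \(\varepsilon\) in this questionnaire at \(U\). Define a law \(\mu'\) on its final cells by using the conditional probabilities of \(\mu\) at questions with error at most \(\varepsilon\), and those of \(\nu\) elsewhere. It agrees with \(\mu_U\) on every path without a large error. So \(|\mu'(B)-\mu_U(B)|\le\beta\).

Now compare \(\mu'\) with \(\nu_U\). They agree on the questions of Lemma 1. Each median question adds at most \(4\varepsilon^2\) to the relative entropy of \(\mu'\) with respect to \(\nu_U\). By Pinsker's inequality, their distance after these questions is at most \(\varepsilon\sqrt{2m}\). The last two questions add at most \(2\varepsilon\). Together with (8), this gives
\[
\beta\ge\|\mu_U-\nu_U\|-\varepsilon(8+\sqrt{2m}).
\]
The number \(m\) is at most a constant times \(\log(M/\varepsilon)\), and the proposition follows. //

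**Theorem 3:** For every \(\tau\in(0,1)\) there are \(c_\tau,C_\tau>0\) with the following property. Let \(n\) be arbitrary, and let \(\nu\) be the law on \(\mathbb R^n\) of a Gaussian signal plus standard noise, with signal-to-noise ratio \(s\ge2\).

(i) For every noisy \(\mu\) with \(\|\mu-\nu\|\ge\tau\), some pairwise questionnaire produces an error larger than \(c_\tau/\sqrt{\log s}\) with \(\mu\)-probability at least \(\tau/2\).

(ii) There is a noisy \(\mu\) with \(\|\mu-\nu\|\ge\tau\) for which every linear question, at every non-null cell, has error at most \(C_\tau/\sqrt{\log s}\).

**Proof:** (i) Use Proposition 1 with \(M=1+s\) and \(\varepsilon=c/\sqrt{\log s}\). As \(c\to0\), the quantity \(\varepsilon\sqrt{\log(M/\varepsilon)}\) tends to zero uniformly in \(s\ge2\). Choose \(c=c_\tau\) so that \(\varepsilon\le1/2\) and the loss in Proposition 1 is at most \(\tau/2\).

(ii) Suppose first that \(s\) is so large that
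\[
N=\lfloor\log_{64}s\rfloor\ge1\qquad\text{and}\qquad a=\sqrt{\frac{512}{(1-\tau)N}}\le a_0.
\]
Choose \(\xi=\langle u,X\rangle\) of variance 1 with \(|u|=s^{-1/2}\le8^{-N}\). Let \(\mu\) be the law of \(X+Z\) under \(P^{f(\xi)}\). It is noisy. By Lemma 3(a), every error is at most \(C_0a\), which has the required order.

By Lemma 3(b) and (5), the event \(\{T(\langle u,\omega\rangle)>a/4\}\) has \(\nu\)-probability at most \((1-\tau)/2\) and \(\mu\)-probability at least \((1+\tau)/2\). So \(\|\mu-\nu\|\ge\tau\).

The remaining values of \(s\) are bounded in terms of \(\tau\). For these, take \(\mu\) to be a distant translate of \(\nu\), and enlarge \(C_\tau\) so that the bound is at least 1. //
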